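# A Short Proof of the Consistency of Bandit-Based Genetic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bandit-based genetic programming (BGP) runs a race among noisy mutations of a program. Hoock and Teytaud proved that, with high probability, the race stops, accepts no bad mutation, and accepts some mutation whenever a sufficiently good one exists. Their termination proof identifies the limits of the confidence bounds by the strong law of large numbers.

We prove the full theorem without identifying these limits. A test has three possible outcomes, each outcome gives one inequality, and the theorem follows from the three inequalities. The only probabilistic estimate is Hoeffding's bound, which we also prove. For the two standard choices of confidence bounds, the same argument shows that every run stops within an explicit number of simulations.

**Keywords:** Genetic programming, racing algorithms, Hoeffding's bound, consistency.

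## 1 Introduction

A mutation of a randomized program is evaluated by simulation, so any decision about it may be wrong. A procedure that searches among many mutations should offer two guarantees:

- all its decisions are right simultaneously, except with a prescribed probability $\delta_0$;
- it reaches a conclusion, in whatever order the mutations are examined.

The first guarantee is classically obtained by dividing $\delta_0$ among the tests. This is done in races (Maron & Moore, 1993; Mnih *et al.*, 2008), in probabilistic hill-climbing (Greiner, 1996) and in action elimination (Even-Dar *et al.*, 2006). We do the same.

The simplification concerns the second guarantee. Hoock & Teytaud (2010a, Theorem 4.2; see also 2010b) establish both guarantees for BGP. To prove termination, they apply the strong law of large numbers to a mutation tested infinitely often, deduce that each of its confidence bounds converges to its true mean, and distinguish cases according to the position of that mean. We use instead the fact that an interval which produces no decision covers the gap between the two thresholds. Neither the true mean nor the empirical mean then enters the termination proof.

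This use of a gap is not new. Sequential tests that close because of an indifference zone go back at least to Paulson (1964). The closest work is Tabata *et al.* (2020), who use essentially the same stopping rule and observe that it fires once the interval is narrower than the gap. Their correctness theorem concerns a different algorithm, with a yes/no answer and specially tuned bounds. Its risk per test is constant, so its union bound depends on first computing an explicit limit on the number of tests. The proof below needs neither that computation nor the strong law. Our claim is economy of proof, not a new technique. We have not been able to consult the later texts of Hoock & Teytaud (2011) and Hoock (2013), so the comparison does not cover them.

Section 2 proves Hoeffding's bound, and Section 3 defines a test. Section 4 states and proves the theorem. Section 5 contains complements that the proof does not use.

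## 2 A non-asymptotic confidence bound

Let $\bar X_n$ be the average of $n$ independent copies of a random variable $X\in[0,1]$ with mean $\mu$. The bound of Hoeffding (1963) is

$$P\big(|\bar X_n-\mu|>t\big)\le 2\exp(-2nt^2)\qquad(t>0).\tag{1}$$

We include a version of the standard proof (see, e.g., Rigollet & Hütter, 2023, Lemma 1.8).

**Proof:** Put $f(\lambda)=E\exp(\lambda(X-\frac12))$. Since $(X-\frac12)^2\le\frac14$, we have $(\log f)''\le f''/f\le\frac14$. At $0$, the function $\log f$ has value $0$ and derivative $\mu-\frac12$. Taylor's formula therefore gives $E\exp(\lambda(X-\mu))\le\exp(\lambda^2/8)$ for all real $\lambda$. Taking $\lambda=\pm4t$, Markov's inequality and independence give

$$P\big(\pm(\bar X_n-\mu)>t\big)\le\exp(-4nt^2)\exp(2t^2)^n=\exp(-2nt^2).\qquad\square$$

## 3 Racing with two thresholds

Fix thresholds $a<b$. Hoock and Teytaud use $a=0.501$ and $b=0.504$. A race keeps a set $S$ of candidate modifications. A *test* of $s\in S$ computes an interval $[lb(s),ub(s)]$ and has one of three outcomes:

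- if $lb(s)>a$, then $s$ is **accepted** and the race stops;
- otherwise, if $ub(s)<b$, then $s$ is **discarded** from $S$;
- otherwise, the test is **undecided** and $s$ stays in $S$.

## 4 Theoretical analysis of BGP

The setting is as follows.

- $S_0$ is a finite set of $m\ge1$ modifications, and $\delta_0\in(0,1)$ is the allowed risk.
- Each $s\in S_0$ has an infinite sequence of independent, identically distributed rewards in $[0,1]$. Its $j$-th simulation reveals the $j$-th term. The mean $e(s)$ of these rewards is the *efficiency* of $s$.
- Each $s$ starts with a fixed number $n_0(s)\ge1$ of simulations. This initialization is implicit in BGP, which doubles the number at every test.

The intervals come from a routine $computeBounds$, for which two properties are considered.

- **Consistency:** with probability at least $1-\delta_0$, all computed intervals satisfy
$$lb(s)\le e(s)\le ub(s).\tag{2}$$
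- **Termination:** almost surely, for each $s$ whose number of simulations tends to infinity,
$$ub(s)-lb(s)\to0.\tag{3}$$

The two explicit versions of the routine differ only in a sequence of weights with sum $1$.[^1]

> **Function** $computeBounds(s)$, at the $k$-th test of $s$.
>
> Let $w_k=2^{-k}$ (variant 1) or $w_k=6/(\pi^2k^2)$ (variant 2).
>
> Let $n$ be the number of simulations of $s$. Return the interval centered at their average reward, with radius
> $$\rho=\sqrt{\frac{\log\big(2m/(\delta_0w_k)\big)}{2n}}.$$

[^1]: Hoock and Teytaud write $\#S$ for $m$. As in their union bound, this is the fixed total number of modifications.

The algorithm is the following.

> **BGP.** Set $S=S_0$. While $S\neq\emptyset$:
>
> 1. Choose $s\in S$ by an arbitrary rule.
> 2. Double the number of simulations of $s$.
> 3. Call $computeBounds(s)$ and test $s$ as in Section 3.

**Lemma 4.1 (The two variants).** *In BGP, variants 1 and 2 have the consistency and termination properties.*

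**Proof:** Whatever the selection rule, the $k$-th test of $s$ uses the first $n=2^kn_0(s)$ rewards of $s$. This number is not random, and the corresponding interval is defined whether or not the test takes place. By Eq. 1, the interval misses $e(s)$ with probability at most $\delta_0w_k/m$. These bounds sum to $\delta_0$ over $s$ and $k$, which proves consistency. In both variants $\log(1/w_k)=O(k)$, so $\rho^2=O(k/2^k)\to0$, which proves Eq. 3. $\square$

**Theorem 4.2 (Consistency of BGP; Hoock & Teytaud, 2010a).** *Run BGP with any selection rule, and with variant 1, variant 2, or any other routine having the consistency and termination properties. Then BGP stops almost surely, and the following holds with probability at least $1-\delta_0$.*

1. *If some modification has efficiency greater than $b$, then BGP accepts a modification of efficiency greater than $a$.*
2. *Otherwise, BGP either accepts a modification of efficiency greater than $a$ or accepts nothing.*

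**Proof:** By Lemma 4.1, we may assume the two properties. The three outcomes of a test of $s$ give:

$$
\begin{array}{lll}
\text{undecided:} & ub(s)-lb(s)\ge b-a & \text{always};\\[2pt]
\text{accepted:} & e(s)\ge lb(s)>a & \text{if Eq. 2 holds};\\[2pt]
\text{discarded:} & e(s)\le ub(s)<b & \text{if Eq. 2 holds}.
\end{array}
$$

By the first line and Eq. 3, almost surely each $s$ has only finitely many undecided tests. It has at most one other test, and $S_0$ is finite, so BGP stops.

With probability at least $1-\delta_0$, Eq. 2 holds throughout the run. By the second line, an accepted modification then has efficiency greater than $a$. If nothing is accepted, every modification has been discarded, and by the third line all efficiencies are less than $b$. This proves both claims. $\square$

## 5 Complements

### 5.1 The number of simulations

Hoock & Teytaud (2010a) leave rates as further work. For variants 1 and 2, the first line of the proof already gives a bound, of the same kind as that of Tabata *et al.* (2020). Put $\Delta=b-a$. *On every run, each $s$ is simulated at most*

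$$\max\left\{2n_0(s),\ \frac{8}{\Delta^2}\log\frac{18m}{\delta_0\Delta^4}\right\}\quad\textit{times.}$$

Indeed, an undecided test with $n$ simulations has $2\rho\ge\Delta$. Since $w_k\ge4^{-k}\ge n^{-2}$,

$$\frac{n\Delta^2}{2}\le\log\frac{2m}{\delta_0}+2\log n\le\log\frac{2m}{\delta_0}+\frac{n\Delta^2}{4}+2\log\frac{8}{\Delta^2}-2,$$

where the last step uses $\log x\le x-1$ at $x=n\Delta^2/8$. Hence $n\le4\Delta^{-2}\log(18m/(\delta_0\Delta^4))$. Every test of $s$ after the first uses twice as many simulations as the preceding undecided test, which gives the bound.

### 5.2 Equal thresholds

A remark in Hoock & Teytaud (2010a) also allows $a=b$. This case needs an extra hypothesis. With either variant, a single modification whose reward is constantly $a$ stays undecided forever.

If no efficiency equals $a$, our proof applies with one change. Under Eq. 2, an undecided interval contains both $a$ and $e(s)$, so its width is at least $|e(s)-a|>0$. Thus, with probability at least $1-\delta_0$, BGP stops and both claims hold.

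### 5.3 Countably many modifications

For $S_0=\{s_1,s_2,\dots\}$, the third variant of Hoock and Teytaud replaces $1/m$ by $6/(\pi^2i^2)$ for $s_i$, and selects the remaining modification of smallest index. These weights sum to $1$, so the proof of Lemma 4.1 is unchanged. So are the three inequalities, and each modification is tested finitely often.

Under Eq. 2, anything accepted has efficiency greater than $a$. If $e(s_i)>b$, then $s_i$ cannot be discarded, so one of $s_1,\dots,s_i$ is accepted. Without such an $s_i$ the race need not stop: if $a\ge0$ and all rewards are $0$, it discards modifications forever.

### 5.4 Hoeffding's bound is necessary

Theorem 4.2, for arbitrary thresholds and initial counts, implies Eq. 1. In this sense the one estimate that we use is no stronger than the result. The argument is the familiar tensor power trick.

Take variant 1 and a single modification with reward $X$, and set $a=\mu$. Acceptance then has probability at most $\delta_0$. For a large even $N$, choose $n_0=N/2$ and $\delta_0=4\exp(-2Nt^2)$. The first interval has radius $t$, so $P(\bar X_N>\mu+t)\le4\exp(-2Nt^2)$. Taking $N=jn$ and splitting the rewards into $j$ independent blocks gives

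$$P(\bar X_n>\mu+t)^j\le P(\bar X_{jn}>\mu+t)\le4\exp(-2jnt^2).$$

Take $j$-th roots and let $j\to\infty$ through even values. This bounds the upper tail by $\exp(-2nt^2)$. Replacing $X$ by $1-X$ bounds the lower tail.

## 6 Conclusions

The consistency of BGP follows from one inequality for each outcome of a test. The race stops because its intervals shrink, and it decides correctly because they contain the efficiencies. The argument never refers to the center of an interval, so it covers all admissible versions of $computeBounds$ at once. For variants 1 and 2, it also strengthens almost sure termination to a bound valid on every run.

**Further work:** The bound of Section 5.1 ignores the selection rule. It does not measure the savings from testing promising modifications first, which requires an analysis of the particular rule.
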